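# A Short Proof of Kincaid's Norm Formula for the Successive Overrelaxation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Kincaid's formula for the $A_\beta^{1/2}$-norms, $0\le\beta\le1$, of the powers of the successive overrelaxation matrix, for a symmetric positive definite system in red-black form and a relaxation parameter $0<\omega\le\omega_b$. One identity for $2\times2$ matrices, used twice, both evaluates the norm and locates the eigenvalue that determines it.

## 1. Introduction

For the successive overrelaxation (SOR) method with the optimum parameter $\omega_b$, norm formulas go back to Sheldon [8], Golub and Varga [4], and Young and Kincaid [12]; see also Young [11]. Wachspress [10] gave approximations for other parameters. Kincaid [7, Corollary 3.6] then found the exact norm of every power of the SOR matrix, for all $0<\omega\le\omega_b$, in a family of norms that includes the energy norm. His result is Theorem 3.3 below. Later work on the Euclidean norm includes that of Golub and de Pillis [3] and Hadjidimos and Neumann [5].

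The proof in [7] has two parts. The first is an estimate in terms of $2\times2$ matrices, quoted without proof from the thesis [6]. The second is the maximization of a polynomial over an interval. It treats four cases for $\omega$ and subdivides the last into trigonometric, confluent, and hyperbolic ranges.

Here both parts are proved from the elementary identity (2.4). In the first part, a complex coordinate reduces the norm of the $m$th power to one matrix entry of a half-step of the method. In the second, the polynomial is exhibited as an entry of a matrix power, and the triangle inequality gives its maximum. The proof needs no explicit matrix powers, no characteristic roots, and no cases for $\omega$. Our comparison is with the argument printed in [7]; we have not had access to [6].

Throughout, the system is $Ax=b$, where
$$
A=\begin{pmatrix}D_1&H\\ H^T&D_2\end{pmatrix}\tag{1.1}
$$
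is real, symmetric, and positive definite, and $D_1,D_2$ are diagonal of orders $N_1,N_2\ge1$. With $D=\operatorname{diag}A$, the Jacobi matrix is
$$
B=I-D^{-1}A=\begin{pmatrix}0&F\\ G&0\end{pmatrix}.\tag{1.2}
$$
Its spectral radius is denoted by $\bar\mu$. For $0\le\beta\le1$, the matrix
$$
A_\beta=D(I-\beta B)=(1-\beta)D+\beta A
$$
is positive definite. The $A_\beta^{1/2}$-norm is the operator norm induced by $(e^TA_\beta e)^{1/2}$. The choices $\beta=0$ and $\beta=1$ give the $D^{1/2}$-norm and the $A^{1/2}$-norm.

## 2. The SOR Method on a Plane

For $0<\omega<2$, the SOR matrix $\mathcal L_\omega$ carries an error vector $(e_1,e_2)$ to $(e_1',e_2')$, where
$$
e_1'=(1-\omega)e_1+\omega Fe_2,\qquad e_2'=(1-\omega)e_2+\omega Ge_1'.\tag{2.1}
$$
We begin with the customary reduction to two dimensions (compare [3], [4], [12]). The change of variable $e\mapsto D^{1/2}e$ allows us to assume that $D=I$, and hence $G=F^T$, without altering $\bar\mu$ or the norms under study.

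By the singular value decomposition, there are orthonormal bases $(u_j)$ of $\mathbb R^{N_1}$ and $(v_j)$ of $\mathbb R^{N_2}$, and numbers $\mu_j\ge0$, such that
$$
Fv_j=\mu_ju_j,\qquad F^Tu_j=\mu_jv_j,\qquad 1\le j\le\min(N_1,N_2).
$$
Any remaining basis vectors are annihilated by $F$ or $F^T$. The whole space is therefore the orthogonal sum of the planes $\{(xu_j,yv_j)\}$, on which $B$ has the eigenvalues $\pm\mu_j$, and of $|N_1-N_2|$ lines, on which $B=0$.

These subspaces are invariant under $\mathcal L_\omega$ and $A_\beta$. Thus the norm of $\mathcal L_\omega^m$ is the largest of its norms on them. Also, $\bar\mu=\max_j\mu_j<1$, because $I-B$ is positive definite. The optimum parameter is
$$
\omega_b=\frac{2}{1+(1-\bar\mu^2)^{1/2}}.
$$

On each line, $\mathcal L_\omega$ is multiplication by $1-\omega$. On the plane with $\mu_j=\mu$, in the coordinates $(x,y)$, (2.1) gives
$$
e^TA_\beta e=x^2-2\beta\mu xy+y^2,\qquad
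\mathcal L_\omega=C^2,\qquad
C=\begin{pmatrix}0&1\\ 1-\omega&\omega\mu\end{pmatrix}.\tag{2.2}
$$
Indeed, $C$ relaxes the first coordinate and then exchanges the two. Such half-steps are familiar from Golub and Varga [4].

As in [7], let $\alpha_k=\alpha_k(\mu,\omega)$ be the polynomials
$$
\alpha_{-1}=0,\qquad \alpha_0=1,\qquad
\alpha_k=\omega\mu\,\alpha_{k-1}+(1-\omega)\alpha_{k-2}\quad(k\ge1).\tag{2.3}
$$
By induction, $\alpha_k$ is odd in $\mu$ when $k$ is odd and even when $k$ is even.

If $X$ is *any* complex $2\times2$ matrix with trace $\omega\mu$ and determinant $\omega-1$, then its upper right entry satisfies
$$
(X^k)_{12}=\alpha_{k-1}(\mu,\omega)\,X_{12},\qquad k\ge0.\tag{2.4}
$$
The two sides agree for $k=0,1$, and they obey the same recurrence because $X^2=\omega\mu X+(1-\omega)I$. This consequence of the Cayley–Hamilton theorem is classical; in the theory of transfer matrices it is part of Abelès's formula [1].

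## 3. The Norm Formula

Define
$$
\gamma_\beta(m,\mu,\omega)=\frac12\left\{(2-\omega)^2+\frac{\omega^2\mu^2(1-\beta)^2}{1-\beta^2\mu^2}\right\}^{1/2}|\alpha_{2m-1}(\mu,\omega)|.\tag{3.1}
$$
The first result holds for every relaxation parameter in $(0,2)$. It implies the estimate of [7, Theorem 3.1], in which the maximum is taken over the whole interval $[-\bar\mu,\bar\mu]$.

**Theorem 3.1.** *Let $A$ be as in (1.1), and let $m\ge1$, $0\le\beta\le1$, and $0<\omega<2$. Then*
$$
\|\mathcal L_\omega^m\|_{A_\beta^{1/2}}=\gamma+\bigl(\gamma^2+(1-\omega)^{2m}\bigr)^{1/2},\tag{3.2}
$$
*where $\gamma$ is the maximum of $\gamma_\beta(m,\mu,\omega)$ over the eigenvalues $\mu$ of $B$.*

*Proof.* On the plane (2.2), use the complex coordinate
$$
z=x+\zeta y,\qquad \zeta=-\beta\mu+is,\qquad s=(1-\beta^2\mu^2)^{1/2}>0.
$$
Then $|\zeta|=1$ and $|z|^2=e^TA_\beta e$.

Every real-linear map of the plane has the form $z\mapsto pz+q\bar z$, a representation standard in the theory of quasiconformal mappings [2, Chapter I]. Its matrix in the coordinates $(z,\bar z)$ is $\left(\begin{smallmatrix}p&q\\ \bar q&\bar p\end{smallmatrix}\right)$, with determinant $\Delta=|p|^2-|q|^2$. Since $z$ can be chosen to align $pz$ with $q\bar z$, its norm is
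$$
|p|+|q|=|q|+(|q|^2+\Delta)^{1/2}.\tag{3.3}
$$

We compute $|q|$ for the map $C$. By (2.2), $C$ sends $1$ to $(1-\omega)\zeta$ and sends $\zeta$ to $1+\omega\mu\zeta$. Hence
$$
p+q=(1-\omega)\zeta,\qquad p+q\bar\zeta^{\,2}=\bar\zeta+\omega\mu,
$$
and subtraction gives
$$
q(\bar\zeta^{\,2}-1)=\omega\mu(1-\beta)-i(2-\omega)s.
$$
Since $|\bar\zeta^{\,2}-1|=2s$, the number $|q|$ is exactly the factor multiplying $|\alpha_{2m-1}|$ in (3.1).

The matrix $X$ of $C$ in the coordinates $(z,\bar z)$ has trace $\omega\mu$ and determinant $\omega-1$. By (2.4), the matrix $X^{2m}$ of $\mathcal L_\omega^m$ satisfies
$$
|(X^{2m})_{12}|=\gamma_\beta(m,\mu,\omega),\qquad \det X^{2m}=(1-\omega)^{2m}.
$$
By (3.3), the norm of $\mathcal L_\omega^m$ on this plane is the right side of (3.2), with $\gamma_\beta(m,\mu,\omega)$ in place of $\gamma$. On a line the norm is $|1-\omega|^m$, which is the same expression at $\mu=0$. The expression increases with $\gamma_\beta$, and $\gamma_\beta$ is even in $\mu$, so taking the maximum proves (3.2). $\square$

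The number $\bar\mu$ is an eigenvalue of $B$, and the quantity in braces in (3.1) is nondecreasing in $|\mu|$. Therefore $\gamma=\gamma_\beta(m,\bar\mu,\omega)$ whenever $|\alpha_{2m-1}|$ attains its maximum over $[-\bar\mu,\bar\mu]$ at $\bar\mu$. Since $\alpha_1=\omega\mu$, this gives [7, Corollary 3.4] at once.

**Corollary 3.2.** *For $A$ as in (1.1), $0\le\beta\le1$, and $0<\omega<2$, formula (3.2) holds for $m=1$ with $\gamma=\gamma_\beta(1,\bar\mu,\omega)$.*

For the higher powers, we prove that
$$
|\alpha_k(\mu,\omega)|\le\alpha_k(\bar\mu,\omega),\qquad |\mu|\le\bar\mu,\quad 0<\omega\le\omega_b,\quad k\ge0.\tag{3.4}
$$
Put $a=\omega\bar\mu/2$ and $d=a^2+1-\omega$. The hypothesis $\omega\le\omega_b$ says that $\omega(1-\bar\mu^2)^{1/2}\le2-\omega$, so
$$
4d=(2-\omega)^2-\omega^2(1-\bar\mu^2)\ge0.
$$
Write $\mu=\bar\mu\cos\theta$, and consider
$$
X_\theta=\begin{pmatrix}ae^{i\theta}&1\\ d&ae^{-i\theta}\end{pmatrix}.
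$$
This matrix has trace $\omega\mu$ and determinant $\omega-1$, and the moduli of its entries are the entries of $X_0$. By (2.4) and the triangle inequality,
$$
|\alpha_k(\mu,\omega)|=|(X_\theta^{k+1})_{12}|\le(X_0^{k+1})_{12}=\alpha_k(\bar\mu,\omega),
$$
which is (3.4). The entrywise comparison is the usual one in the theory of nonnegative matrices [9, Chapter 2]. Together with Theorem 3.1, it completes the proof of the main result.

**Theorem 3.3** (Kincaid [7, Corollary 3.6]). *Let $A$ be as in (1.1), and let $m\ge1$, $0\le\beta\le1$, and $0<\omega\le\omega_b$. Then*
$$
\|\mathcal L_\omega^m\|_{A_\beta^{1/2}}
=\gamma_\beta(m,\bar\mu,\omega)+\bigl(\gamma_\beta^2(m,\bar\mu,\omega)+(1-\omega)^{2m}\bigr)^{1/2},\tag{3.5}
$$
*where $\gamma_\beta$ is given by (3.1).*

The $D^{1/2}$-norm and the $A^{1/2}$-norm [7, Corollary 3.7] are obtained by inserting in (3.5) the values
$$
\begin{aligned}
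2\gamma_0(m,\bar\mu,\omega)&=\bigl((2-\omega)^2+\omega^2\bar\mu^2\bigr)^{1/2}\alpha_{2m-1}(\bar\mu,\omega),\\
2\gamma_1(m,\bar\mu,\omega)&=(2-\omega)\,\alpha_{2m-1}(\bar\mu,\omega).
\end{aligned}\tag{3.6}
$$
At $\omega=\omega_b$ we have $d=0$, so $X_0$ is a Jordan block and $\alpha_k(\bar\mu,\omega_b)=(k+1)(\omega_b-1)^{k/2}$. This recovers the classical formulas for the optimum parameter.

The bound $\omega\le\omega_b$ was used only to make $X_0$ nonnegative. It cannot simply be omitted: an example in [7, Section 3], with $m=2$ and $\beta=0$, shows that (3.5) may fail for larger $\omega$.

## 4. The Approximate Formulas

This section is not needed for Theorem 3.3. It shows that the approximations of Wachspress [10] and Kincaid [7, Theorem 4.1] also follow from (3.5), and it supplies an error bound for them.

Suppose that $\bar\mu>0$ and $0<\omega\le\omega_b$. Let $\lambda_{1,2}=a\pm d^{1/2}$ be the eigenvalues of $X_0$. They are real, with sum $\omega\bar\mu$ and product $\omega-1$. The approximations in question are
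$$
\|\mathcal L_\omega^m\|_{D^{1/2}}\approx\bigl\{(1+\lambda_1^2)(1+\lambda_2^2)\bigr\}^{1/2}\alpha_{2m-1},\qquad
\|\mathcal L_\omega^m\|_{A^{1/2}}\approx(2-\omega)\,\alpha_{2m-1},
$$
where $\alpha_{2m-1}=\alpha_{2m-1}(\bar\mu,\omega)$. Since
$$
(1+\lambda_1^2)(1+\lambda_2^2)=(1-\lambda_1\lambda_2)^2+(\lambda_1+\lambda_2)^2=(2-\omega)^2+\omega^2\bar\mu^2,
$$
they are precisely the quantities $2\gamma_0$ and $2\gamma_1$ of (3.6).

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.3 and that $\bar\mu>0$. Put $\nu=\|\mathcal L_\omega^m\|_{A_\beta^{1/2}}$ and $\gamma=\gamma_\beta(m,\bar\mu,\omega)$. Then*
$$
0\le1-\frac{2\gamma}{\nu}=\frac{(1-\omega)^{2m}}{\nu^2}\le\left(\frac{1-\omega}{m\,\omega(2-\omega)\bar\mu}\right)^2.\tag{4.1}
$$

*Proof.* By (3.5), $\nu^2-2\gamma\nu=(1-\omega)^{2m}$ and $\nu\ge2\gamma\ge(2-\omega)\alpha_{2m-1}$. If $\omega=1$, then $\nu\ge\bar\mu^{2m-1}>0$, and every member of (4.1) vanishes.

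Let $\omega\ne1$. The solution of (2.3) is $\alpha_k=\sum_{j=0}^k\lambda_1^j\lambda_2^{k-j}$. Pairing consecutive terms and applying the arithmetic-geometric mean inequality, we find
$$
\alpha_{2m-1}=(\lambda_1+\lambda_2)\sum_{j=0}^{m-1}\lambda_1^{2j}\lambda_2^{2(m-1-j)}\ge m\,\omega\bar\mu\,|1-\omega|^{m-1}.
$$
Thus $\nu\ge m\,\omega(2-\omega)\bar\mu\,|1-\omega|^{m-1}>0$, and (4.1) follows. $\square$
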